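# EXPONENTIAL ADAPTIVE TRACKING WITHOUT EXCITATION. OUTPUT FEEDBACK CONTROL OF MINIMUM-PHASE PLANTS AND ITS SENSITIVITY TO NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback model reference adaptive control is considered for left-invertible minimum-phase linear time-invariant plants that can match the reference model. A bound on the observability index is known, while the order, the interactor and the high-frequency gain matrix are not. An event-triggered adaptive law is proposed that needs neither an excitation condition nor a probing signal. Without noise it uses no parameter bounds, makes a bounded number of updates, and gives an exponential estimate of the tracking error that is uniform over bounded references. Bounded disturbances and measurement noise are tolerated if either a bound on them or a compact set containing the plant is known. The steady-state error is then linear in that bound or in the actual noise level respectively, and the transient estimate contains its power $\alpha$. For single-input single-output plants of relative degree at most $\rho$, every $\alpha<1/\rho$ is attained. No causal controller attains $\alpha>1/\rho$ for the state of the error model.

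## 1. Introduction

With the control law $u=\hat\theta^T\omega$, model reference adaptive control problems lead to the error model

$$\dot e_{ref}=A_e e_{ref}+B_\theta\tilde\theta^T\omega,\qquad \varepsilon=C_e e_{ref}. \tag{1.1}$$

Here $A_e$ is Hurwitz, $\omega$ is a measured regressor, $\tilde\theta$ is the parameter error and $\varepsilon$ is the output tracking error. The classical laws [2, 3] give $\varepsilon\to0$. They make $\xi=(e_{ref},\tilde\theta)$ converge exponentially under persistent excitation.

Glushchenko, Lastochkin and Petrov [1] derive from the plant a regression $\Upsilon=\Omega\theta$ with a scalar $\Omega$, and use

$$\dot{\hat\theta}=-\gamma(t)\,\Omega\,(\Omega\hat\theta-\Upsilon). \tag{1.2}$$

By their main theorem, finite excitation (FE) suffices for boundedness and exponential convergence of $\xi$, with monotone entries of $\tilde\theta$. The sign of the high-frequency gain is not needed.

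Three restrictions remain. First, FE is a property of the closed-loop trajectory. When it fails, (1.2) does not act and the plant may diverge (Section 3). Second, the decay is guaranteed only from the end of the excitation interval, so it is not uniform over references. Third, there is no noise, and the output feedback design needs the exact order and relative degree.

Other results remove some of these restrictions. Robust estimation under FE is studied in [4]. For state feedback, FE is weakened to a data informativity condition in [5], and process noise is admitted under such a condition in [6]. Exponential regulation without excitation is obtained for a measured state in [7–9]. The closest work is that of Karafyllis, Kontorinaki and Krstic [9]. Their event-triggered identifier changes its estimate at most as many times as there are parameters, and it yields a global exponential estimate for noise-free state regulation.

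For output feedback, the laws of [10–12] relax the knowledge of the high-frequency gain or of the structure at infinity, and give asymptotic tracking. Shahab and Miller [13] obtain linear-like signal bounds and a square-summable tracking error, in discrete time and for a known parameter set. Sliding mode designs [14, 15] track exactly, using known parameter bounds and an input that switches indefinitely.

The law proposed here has the following properties for left-invertible minimum-phase plants that can match the reference model.

1) Without noise, $|\varepsilon(t)|\le c\,(|x(0)|+|x_{ref}(0)|+\sup|r|)\,e^{-\lambda t}$ for every bounded reference $r$. The constant $c$ depends on the plant but not on the signals. For square plants $\lambda$ is arbitrary.
2) It uses output feedback and applies to multivariable plants with unknown interactor and high-frequency gain matrix. A bound on the observability index replaces the exact order.
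3) It is robust to bounded disturbances and measurement noise, provided that a bound on them or on the plant is known. Without either bound the same estimates are impossible.
4) In the single-input single-output (SISO) case, its noise exponent for $e_{ref}$ is optimal up to the endpoint.

To the author's knowledge, no earlier certainty-equivalence output feedback law has been shown to have property 1 without excitation.

Several ingredients are borrowed. The filters are those of Kreisselmeier [16], with initial conditions treated as extra regressors as in [1]. Rejecting a model by its prediction error comes from hysteresis switching and unfalsified control [10, 17, 18]. The noise-free count of updates follows the idea of [9]. The noisy count is an eluder-dimension bound [19], proved with maximal determinants as in [20]. Local averaging is the usual route to Landau–Kolmogorov inequalities, and the exponent $1/\rho$ is familiar from differentiation of noisy signals [14]. The new step is to carry the error estimate through arbitrarily many switches between models of different structure (Lemma 3 and Step 4 in the Appendix).

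Section 2 states the main theorem, applies it to state and output feedback, and gives the converse results. Section 3 contains examples. Below, $p=d/dt$, and $|\cdot|$ is the Euclidean or the induced norm.

**Definition 1.** *A regressor $\varphi$ is finitely exciting on $[t_r,t_e]$ with level $\alpha_e>0$ if $\int_{t_r}^{t_e}\varphi\varphi^Tdt\ge\alpha_eI$.*

## 2. Main result

Let the plant and the reference model be

$$\begin{aligned}\dot x&=Ax+Bu+d,& y&=Cx+v,\\ \dot x_{ref}&=A_{ref}x_{ref}+B_{ref}r,& y_{ref}&=C_{ref}x_{ref},\qquad \varepsilon=y-y_{ref},\end{aligned} \tag{2.1}$$

where $x\in R^n$, $u\in R^{n_u}$, $y\in R^{n_y}$ and $x_{ref}\in R^{n_{ref}}$. The matrix $A_{ref}$ is Hurwitz, and $n,A,B,C$ are unknown. The signals $r,d,v$ are bounded, piecewise continuous and right-continuous. The noise level is $\delta=\sup(|d|+|v|)$.

**Assumption 1.** *The plant is left-invertible and minimum-phase:*

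$$\operatorname{rank}\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}=n+n_u\quad\text{for all } \operatorname{Re}s\ge0 .$$

The designer chooses integers $\nu\ge1$ and $q\ge0$, a rate $\lambda>0$, and an exponent $\alpha\in(0,\beta)$, where $\beta=1/(q+1)$. Set

$$\kappa=(\beta-\alpha)/2,\qquad L=\lambda/\alpha,\qquad \lambda_0=(\alpha+\kappa)L,$$

and fix $l>L$. Then $\lambda<\lambda_0<L$, and $\lambda_0\to\lambda$ as $\alpha\to\beta$.

The filter state $z=\operatorname{col}(z_1,\dots,z_\nu)$ is defined by $(p+l)z_1=\operatorname{col}(u,y)$, $(p+l)z_i=z_{i-1}$ and $z(0)=0$. The vector $X=\operatorname{col}(z,x_{ref})$ therefore obeys a known equation

$$\dot X=FX+G_uu+G_yy+G_rr. \tag{2.2}$$

The control law is

$$u=\hat\theta^T\omega,\qquad\omega=\operatorname{col}(X,y,r). \tag{2.3}$$

The adaptive law chooses among predictors $y\approx\vartheta z$, each paired with a matching controller.

**Definition 2.** *A candidate is a collection of matrices $\sigma=(\vartheta,\theta,T,A_e,B_e,C_e,P_0,\dots,P_q,Q_0,\dots,Q_q)$, where $T$ has at most $\dim X$ rows, with the following property. For all locally bounded $u,y,r$ and all solutions of (2.2), the signals $\zeta=y-\vartheta z$ and $\eta=TX$ satisfy*

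$$\dot\eta=A_e\eta+TG_u(u-\theta^T\omega)+B_e\zeta,\qquad \varepsilon=C_e\eta+\zeta,\qquad A_e+A_e^T\le-2\lambda_0I, \tag{2.4}$$

$$\eta=\sum_{i=0}^q p^i(P_i\varepsilon+Q_i\zeta)\quad\text{in the sense of distributions}. \tag{2.5}$$

*The size of $\sigma$ is the largest norm of its matrices. A family is a sequence $K_1\subset K_2\subset\dots$ in which $K_k$ is a compact set of candidates of size at most $k$.*

Equation (2.4) is the error model of the candidate. By (2.5), its state consists of derivatives of the errors. These derivatives are never computed. Both conditions are preserved under limits, so all candidates together form a family, called the *full family*.

Let $\mathcal E=\operatorname{span}\{t^ie^{-lt}:0\le i<\nu\}$.

**Definition 3.** *A candidate $\sigma^*\in K_{k^*}$ is exact for the plant, with index $k^*$, if along every trajectory $\zeta^*=\pi+\zeta'$, where the entries of $\pi$ lie in $\mathcal E$, $|\pi(t)|\le k^*|x(0)|e^{-Lt}$ and $|\zeta'|\le k^*\delta$.*

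For an exact candidate put $e_{ref}=T^*X$ and $\tilde\theta=\hat\theta-\theta^*$. Then (2.4) is the model (1.1), perturbed by $\zeta^*$.

Let $\psi=\operatorname{col}(y,z)\in R^N$, so that $N=n_y+\nu(n_u+n_y)$. For a row $w$ and $t\ge1$ define

$$\|w\|_t=\min_{\pi\in\mathcal E}\ \sup_{0\le s\le t}|w\psi(s)-\pi(s)|,\qquad J_t(\sigma)=\max\{\|w\|_t:\ w\text{ is a row of }[I,\,-\vartheta]\}.$$

Let $Z(t)=\sup_{s\le t}|\omega(s)|$ and $\tau_0=\inf\{t:\omega(t)\ne0\}$, and set

$$t_0=\max\{1,\ \tau_0+e^{-L\tau_0}\},\qquad \mu(t)=Z(t_0)e^{-Lt},$$

$$\Gamma_k=(q+1)k^{q+2}e^{\lambda_0},\qquad H_k=N(2\Gamma_k)^{N/\kappa}.$$

Choose any $k_0$ and $\sigma_0\in K_{k_0}$, and a number $\bar\delta\in[0,\infty]$. Put $\hat\delta_0=0$. The adaptive law is

$$\begin{aligned}
t_{j+1}&=\inf\{t\ge t_j:\ J_t(\sigma_j)\ge H_{k_j}\hat\delta_j+\mu(t)\},\\
k_{j+1}&=\min\{k\ge k_j:\ \min\nolimits_{K_k}J_{t_{j+1}}\le k\bar\delta\},\\
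\sigma_{j+1}&\in\arg\min\nolimits_{K_{k_{j+1}}}J_{t_{j+1}},\qquad \hat\delta_{j+1}=\max\{\hat\delta_j,\ J_{t_{j+1}}(\sigma_{j+1})\}.
\end{aligned} \tag{2.6}$$

The pair $(\hat\vartheta,\hat\theta)$ is taken from $\sigma_0$ on $[0,t_1)$, and from $\sigma_j$ on $[t_j,t_{j+1})$. Ties are broken by any fixed rule. If $\omega\equiv0$, there are no updates.

**Theorem 1.** *Let Assumption 1 hold, and let the family contain an exact candidate $\sigma^*$. Suppose that one of the following holds:*

*a) $\delta\le\bar\delta<\infty$, in which case $\delta_*=\bar\delta$;*

*b) $\bar\delta=\infty$ and $\sigma^*\in K_{k_0}$, in which case $\delta_*=\delta$.*

*Put $M=|x(0)|+|x_{ref}(0)|+\sup|r|+\delta_*$. Then the solution of (2.1)–(2.3), (2.6) exists for all $t\ge0$ and has finitely many updates. There are $c,\gamma>0$, independent of $x(0),x_{ref}(0),r,d,v$ and $\bar\delta$, such that:*

*1) for all $t\ge0$, $|\hat\theta|\le c$ and $|x|+|u|+|\omega|\le cM$;*

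*2) for all $t\ge0$,*

$$|e_{ref}(t)|+|\varepsilon(t)|\le c\left(Me^{-\lambda t}+M^{1-\alpha}\delta_*^{\alpha}\right); \tag{2.7}$$

*3) $\limsup_{t\to\infty}|\varepsilon(t)|\le c\delta_*$ and $\int_0^\infty\max\{0,|\varepsilon|-c\delta_*\}\,dt\le cM$;*

*4) if $\delta_*=0$, there are at most $\nu(n_u+n_y)$ updates, $|x(t)-x^*(t)|\le cMe^{-\gamma t}$, and $u-u^*\to0$ exponentially, where $(x^*,u^*)$ is the response to the same data with $\hat\theta\equiv\theta^*$;*

*5) if $\varphi=\operatorname{col}(z,e^{-lt},\dots,t^{\nu-1}e^{-lt})$ is finitely exciting, then for $t\ge\max\{t_0,t_e\}$*

$$|\hat\vartheta(t)-\vartheta^*|\le c\sqrt{(t_e-t_r)/\alpha_e}\,\left(Me^{-Lt}+\delta_*\right).$$

*In that case, if $\delta_*=0$, then $\hat\vartheta=\vartheta^*$ after the last update. If in addition $t_e\le t_1$, there is at most one update.*

The proof is given in the Appendix.

The noise-free setting of [1] is case a) with $\bar\delta=0$, and it involves no bound on the plant. Excitation is used only in clause 5.

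The law (2.6) remembers past noise forever. An exponential weight removes this effect.

**Corollary.** *Let $\gamma_0>0$, and let $A_{ref}+\gamma_0I$ be Hurwitz. Suppose that the hypotheses of Theorem 1, case b), hold with $A+\gamma_0I$ and $A_{ref}+\gamma_0I$ in place of $A$ and $A_{ref}$. Feed the corresponding controller with $e^{\gamma_0t}y$ and $e^{\gamma_0t}r$, and multiply its output by $e^{-\gamma_0t}$. Then*

$$|x(t)|+|u(t)|\le cM_t,\qquad|\varepsilon(t)|\le c\left(M_te^{-\lambda t}+M_t^{1-\alpha}\delta_t^\alpha\right),$$

*where*

$$\delta_t=\sup_{s\le t}e^{-\gamma_0(t-s)}(|d(s)|+|v(s)|),\qquad M_t=e^{-\gamma_0t}(|x(0)|+|x_{ref}(0)|)+\sup_{s\le t}e^{-\gamma_0(t-s)}|r(s)|+\delta_t .$$

In particular, $\varepsilon\to0$ whenever $d,v\to0$. The next two subsections provide families that contain an exact candidate.

### 2.1. State feedback control case

Let $C=C_{ref}=I$ and let $B$ have full column rank, so that Assumption 1 holds. Suppose that the matching conditions

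$$A+Bk_x=A_{ref},\qquad Bk_r=B_{ref} \tag{2.1.1}$$

are solvable. Take $\nu=1$, $q=0$, and $\lambda_0$ below the stability degree of $A_{ref}$. Choose $\Xi$ such that $A_e=\Xi A_{ref}\Xi^{-1}$ satisfies the inequality in (2.4).

For each $(A',B',k_x',k_r')$ that satisfies (2.1.1), set

$$\vartheta=[B',\ A'+lI],\qquad\theta^T\omega=k_x'y+k_r'r,\qquad\eta=\Xi(\vartheta z-x_{ref})=\Xi(\varepsilon-\zeta).$$

Since $\vartheta\dot z=A'y+B'u+l\zeta$,

$$\dot\eta=A_e\eta+\Xi B'(u-\theta^T\omega)+\Xi(A_{ref}+lI)\zeta ,$$

so this is a candidate. Let $K_k$ consist of those of size at most $k$ for which the least singular value of $B'$ is at least $1/k$.

For the true matrices, $(p+l)(x-\vartheta z)=d-(A+lI)v$, so the corresponding candidate is exact. Theorem 1 thus applies with $\alpha$ arbitrarily close to 1. When $\delta_*=0$ there are at most $n+n_u$ updates.

### 2.2. Output feedback control case

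Let $W(s)$ and $W_{ref}(s)$ be the transfer matrices of the plant and the reference model.

**Assumption 2.** *(i) The observable part of the plant has observability index at most $\nu$. (ii) $W_{ref}=WW_u$ for some proper rational $W_u$. (iii) Either $n_y=n_u$, or all eigenvalues of $A_{ref}$ and all uncontrollable eigenvalues of $(A,B)$ have real parts less than $-\lambda_0$.*

Condition (ii) is necessary for model matching even when the plant is known.

**Proposition 1.** *Under Assumptions 1 and 2, the full family with $q=\nu n_y+n_{ref}$ contains an exact candidate.*

The proof is given in the Appendix. Hence, without noise, one and the same controller gives (2.7) for all such plants.

For SISO plants there is an explicit family with a smaller $q$. Let the plant have order at most $\nu$ and relative degree at most $\rho$, and let the reference model have relative degree at least $\rho$. Take $q=\rho-1$. For a row $\vartheta$, the substitution $y=\vartheta z+\zeta$ gives

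$$\dot X=A_\vartheta X+G_uu+G_rr+G_y\zeta,\qquad\varepsilon=C_\vartheta X+\zeta .$$

Let $\rho'$ be the least integer with $b'=C_\vartheta A_\vartheta^{\rho'-1}G_u\ne0$, and retain the rows $\vartheta$ with $\rho'\le\rho$. With $\Lambda=A_\vartheta+(\lambda_0+1)I$, set

$$\eta_i=C_\vartheta\Lambda^{i-1}X\quad(1\le i\le\rho'),\qquad\theta^T\omega=-\frac{C_\vartheta\Lambda^{\rho'}X+C_\vartheta\Lambda^{\rho'-1}G_rr}{b'}. \tag{2.2.1}$$

Then $\eta_1=\varepsilon-\zeta$ and

$$(p+\lambda_0+1)\eta_i=\eta_{i+1}+C_\vartheta\Lambda^{i-1}G_y\zeta,$$

where $\eta_{\rho'+1}$ stands for $b'(u-\theta^T\omega)$. These equations give (2.4) and (2.5). Let $K_k$ consist of such candidates with size at most $k$ and $|b'|\ge1/k$.

The row $\vartheta^*$ built in the proof of Proposition 1 satisfies $C_{\vartheta^*}A_{\vartheta^*}^iG_u=CA^iB$ by (A14). It therefore yields an exact candidate in this family. So Theorem 1 applies with any $\lambda>0$ and any $\alpha<1/\rho$.

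If $d=0$, then by (A13) the $i$-th entry of $e_{ref}$ differs from $(p+\lambda_0+1)^{i-1}(Cx-y_{ref})$ by at most $c(|x(0)|e^{-Lt}+\delta)$. Thus (2.7) also bounds the derivatives of the true tracking error of all orders below the relative degree.

**Remark 1.** In both explicit families, $\theta$ is a Lipschitz function of $\vartheta$ on each $K_k$. Under FE and with $\delta_*=0$, clauses 1, 2 and 5 therefore recover the boundedness and exponential convergence of $\xi$ stated in [1], and $\tilde\theta$ vanishes in finite time. Elementwise monotonicity is retained if $t_e\le t_1$. It is not claimed otherwise; see clause 3 of Theorem 2.

### 2.3. Limits of improvement

In the first two clauses below, the plant and the reference model are

$$(p+1)^\rho y_0=bu,\qquad y=y_0+v,\qquad(p+1)^\rho y_{ref}=r, \tag{2.3.1}$$

with zero initial states. A controller is any deterministic causal map from $(y,r)$ to a locally bounded $u$ for which the closed loop has a unique solution on every interval $[0,t]$. Probing and unbounded gains are allowed.

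**Theorem 2.** *Let $\lambda>0$.*

*1) Let $\alpha>1/\rho$ and $M=\sup|r|+\delta$. No controller ensures, for both $b=1$ and $b=-1$ and for all $r,v$, that*

$$\left|(p+1)^{\rho-1}(y_0-y_{ref})(t)\right|\le c\left(Me^{-\lambda t}+M^{1-\alpha}\delta^\alpha\right),$$

*where the right-hand side is zero for $M=0$.*

*2) Let $\rho=1$. Suppose that for $v=0$ and each $b\in\{1,\frac12,\frac13,\dots\}$ a controller ensures $|\varepsilon(t)|\le c_be^{-\lambda t}\sup|r|$. Then for $b=1$ and every $\delta>0$, the supremum of $|u|$ over all $|r|\le1$ and $|v|\le\delta$ is infinite.*

*3) Let $\dot x=ax+bu$, $x(0)=1$ and $u=\hat kx$, with $\hat k(0)$ fixed and ideal gain $k_x=-(1+a)/b$. Suppose that the adaptive law is locally Lipschitz in the following sense: whenever two runs $x^\pm$ agree on $[0,\tau]$, one has $|\hat k^+(t)-\hat k^-(t)|\le c\sup_{s\le t}|x^+(s)-x^-(s)|$ on some $[\tau,\tau']$ with $\tau'>\tau$. If $|\hat k-k_x|$ is nonincreasing for all $a$ and all $b\ne0$, then $x(t)=e^t$ for some plant.*

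The proof is given in the Appendix.

By clause 1, the range $\alpha<1/\rho$ cannot be extended beyond its endpoint. By clause 2, no controller satisfies clauses 1 and 2 of Theorem 1 with $\delta_*=\delta$ for all plants at once. This is the reason for the alternative a), b). By clause 3, a locally Lipschitz law of this form cannot combine unconditional monotonicity with stability when the sign is unknown and excitation is absent.

## 3. Examples

The examples use the test plant of [1], without noise and with $\bar\delta=0$. They are solved analytically, and no simulations are reported.

### 3.1. State feedback adaptive control system

Let

$$A=\begin{bmatrix}0&1\\4&2\end{bmatrix},\quad B=\begin{bmatrix}0\\2\end{bmatrix},\quad A_{ref}=\begin{bmatrix}0&1\\-8&-4\end{bmatrix},\quad B_{ref}=\begin{bmatrix}0\\8\end{bmatrix}.$$

Take $x(0)=(1,0)^T$, $r\equiv0$, and the initial gains $(k_x,k_r)=(0,0,1)$. Under (1.2), $u\equiv0$ and $\Omega\equiv0$, so $x$ grows like $e^{(1+\sqrt5)t}$.

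Under (2.6), $J_t(\sigma)=0$ holds exactly when $(A'-A)x+(B'-B)u=0$ on $[0,t]$. The free motion spans $R^2$, so the first update occurs and returns $A'=A$ and $B'=(0,b')^T$.

If $b'\ne2$, the next input is $u=-6(2x_1+x_2)/b'$. It vanishes on no interval, because $-2$ is not an eigenvalue of $A$. A second update therefore occurs and returns $B'=B$. After at most two updates, the gains take their ideal values $(-6,-3,4)$.

### 3.2. Output feedback adaptive control system

Let $(p^2-2p-4)y=2u$ and $\rho=2$, and let the order be overestimated by $\nu=3$. Applying $(p+l)^{-3}$ to the plant equation shows that a nonzero combination of the entries of $z$ lies in $\mathcal E$. Hence $\varphi$ is not finitely exciting for any input. Theorem 1 still gives $|\varepsilon(t)|\le cMe^{-\lambda t}$ for every bounded $r$, with at most six updates.

## 4. Conclusion

Exponential tracking, uniform over bounded references, has been obtained without excitation for the plants of Assumptions 1 and 2. Given a bound on either the noise or the plant, it is robust to bounded disturbances and measurement noise.

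The law has practical costs. It stores the past of $\psi$, minimizes over a generally nonconvex set at each update, and has no guaranteed uniform dwell time. The constants $H_k$ and $c$ are conservative. The endpoint $\alpha=1/\rho$ remains open, as does the best transient exponent for $\varepsilon$ alone.

## Appendix

**Proof of Theorem 1.** Put $\bar k=\max\{k_0,k^*\}$, $D=\bar k+1$, $\bar H=H_{\bar k}$ and $I_j=[t_j,t_{j+1})$. In this proof $\zeta_j$ and $\eta_j$ are the signals of the candidate $\sigma_j$. The letter $c$ denotes constants with the independence stated in the theorem.

Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral 1. *Averaging over* $[s,s+h]$ means integration against $h^{-1}\chi((\cdot-s)/h)$. By integration by parts, the average of $p^if$ has norm at most $ch^{-i}\sup|f|$.

*Step 1. Preliminary bounds.* By Definition 3, $J_t(\sigma^*)\le k^*\delta$. In case a), the search for $k_{j+1}$ therefore ends at $\bar k$ or earlier. In case b), $k_j=k_0$ and $\sigma^*$ takes part in each minimization. In both cases

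$$k_j\le\bar k,\qquad\hat\delta_j\le\bar k\delta_*,\qquad|u|+|\dot X|\le c|\omega|. \tag{A1}$$

The function $J_t(\sigma)$ is nondecreasing and right-continuous in $t$. So the trigger inequality holds at each finite $t_{j+1}$, and $t_{j+1}>t_j$ for $j\ge1$. The solution is built interval by interval on $[0,t_\infty)$, where $t_\infty=\infty$ unless the updates accumulate.

**Lemma 1.** *Let $z_u$ be the filtered inputs, $w=\operatorname{col}(x,z_u)$ and $f=\operatorname{col}(d,Cx)$. There are $\gamma_1\in(0,\lambda]$ and an integer $q'\ge0$ such that, for any input and $0<h\le\min\{1,t\}$,*

$$|w(t)|\le h\sup_{[t-h,t]}|\dot w|+ch^{-q'}\Big(e^{-\gamma_1t}|x(0)|+\sup_{s\le t}e^{-\gamma_1(t-s)}|f(s)|\Big). \tag{A2}$$

*Proof.* By the Smith form, the matrix in Assumption 1 has a rational left inverse with all poles in $\operatorname{Re}s<0$. Append the input filters, and split the result into polynomial and strictly proper parts. For $t>0$ this gives

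$$\operatorname{col}(w,u)=G(p)f+g*f+g(t)\operatorname{col}(x(0),0),\qquad|g(t)|\le ce^{-2\gamma_1t}, \tag{A3}$$

in the sense of distributions, where $G$ is a polynomial matrix of degree at most $q'$. Average (A3) over $[t-h,t]$. The average of $w$ differs from $w(t)$ by at most $h\sup|\dot w|$. ∎

Let $Y=M+\sup_{[0,t]}|\varepsilon|$ and $\bar w=\sup_{[0,t]}|w|$. The signals $x_{ref}$, $y$, $f$ and the filtered outputs are bounded by $cY$. By (A1), $Z(t)$ and $|\dot w|$ are then bounded by $c(\bar w+Y)$.

Use (A2) at times $s\ge h$, and $|w(s)|\le|x(0)|+h\sup|\dot w|$ at times $s<h$. This gives $\bar w\le ch(\bar w+Y)+ch^{-q'}Y$. A small fixed $h$ yields

$$\sup_{[0,t]}|x|+Z(t)\le c\Big(M+\sup_{[0,t]}|\varepsilon|\Big). \tag{A4}$$

If $\omega\equiv0$, then $u$, $\varepsilon$ and $e_{ref}$ vanish, the trajectory does not depend on the gain, and the theorem follows from (A4). So assume $\tau_0<\infty$. Then $\mu>0$.

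The identity $y=\vartheta^*z+\zeta^*$ gives $|\omega|\le c(|X|+M)$. Moreover $t_0-\tau_0\le1$, and $X=0$ on $[0,\tau_0]$ if $\tau_0>0$. By Gronwall's inequality, $Z(t_0)\le cM$.

If $\tau_0\le1$, then $t_0\le2$ and $|X|\le Z(t_0)$ on $[0,t_0]$. If $\tau_0>1$, then $|X|\le cZ(t_0)e^{-L\tau_0}$ on $[0,t_0]$. In both cases

$$|X(s)|\le c\mu(s)\le cMe^{-Ls},\qquad|\varepsilon(s)|\le c(Me^{-Ls}+\delta)\qquad(s\le t_0). \tag{A5}$$

Next take a candidate of size at most $\bar k$, and $t\ge1$. The minimizers $\pi$ in the definition of $J_t$ satisfy $|\pi|\le J_t+DZ(1)$ on $[0,1]$. Since $\mathcal E$ is finite-dimensional and $l>L$, one has $|\pi(s)|\le ce^{-Ls}\sup_{[0,1]}|\pi|$. Therefore

$$|\zeta(s)|\le c\,(J_t(\sigma)+\mu(s)),\qquad0\le s\le t. \tag{A6}$$

Put $b(s)=\hat\delta_j+\mu(s)$ for $s\in I_j$, and $b_j=\hat\delta_j+\mu(t_j)$. The trigger rule and (A6) give $|\zeta_j(s)|\le cb(s)$ on $I_j$.

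Let $E_j=|\eta_j(t_j)|+c_1\mu(t_j)$ with a large constant $c_1$. Since $L>\lambda_0$, variation of constants in (2.4) gives, for $s\in I_j$,

$$|\eta_j(s)|\le e^{-\lambda_0(s-t_j)}E_j+c\hat\delta_j,\qquad|\varepsilon(s)|\le c\left(e^{-\lambda_0(s-t_j)}E_j+b(s)\right). \tag{A7}$$

*Step 2. Counting the updates.* Fix $t\in[t_0,t_\infty)$ and any $\bar Z\ge(D+1)Z(t)+\delta$. In Steps 2–4 only times up to $t$ are considered. All signals, and also $\delta,\hat\delta_j,\mu,E_j$, are divided by $\bar Z$. Since $\hat\delta_j\le DZ(t)$, in these units

$$|\psi|\le1/D,\qquad|\dot X|\le c,\qquad b(s)+\delta\le1,\qquad b_j\le1 .$$

**Lemma 2.** *Let $0<a\le1$. Let $\mathcal J$ be a set of indices $j\ge1$ such that $t_{j+1}\le t$ and $\hat\delta_j+\mu(t_{j+1})\ge a$. Then*

$$\prod_{j\in\mathcal J}2\Gamma_{k_j}\le(\bar H/a)^\kappa,\qquad|\mathcal J|\le c+\log_2(1/a). \tag{A8}$$

*Proof.* Put $\varrho=a/(D\bar H)$, and consider the norms $|w|_j=\max\{\|w\|_{t_j},\varrho|w|\}$ on rows. They are nondecreasing in $j$, and $\varrho|w|\le|w|_j\le|w|/D$.

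Let $\mathcal B_j$ be the unit ball of the dual norm. Let $V_j$ be the maximum of $|\det(g_1,\dots,g_N)|$ over $g_i\in\mathcal B_j$. The balls are nested and increasing, so $V_j$ is nondecreasing, and $\varrho^N\le V_j\le D^{-N}$.

For $j\in\mathcal J$, let $w$ be a row of $[I,-\vartheta_j]$ that attains $J_{t_{j+1}}(\sigma_j)$. Then $|w|\le D$, and by (2.6)

$$|w|_j\le\max\{\hat\delta_j,\ a/\bar H\}\le\hat\delta_j+\mu(t_{j+1})/H_{k_j}\le|w|_{j+1}/H_{k_j}.$$

Choose $g\in\mathcal B_{j+1}$ with $wg=|w|_{j+1}$. Expand $g=\sum a_ig_i$ in a basis that attains $V_j$. Since $|wg_i|\le|w|_j$, some $|a_i|$ is at least $H_{k_j}/N$. Replacing that $g_i$ by $g$ gives

$$V_{j+1}\ge(H_{k_j}/N)V_j=(2\Gamma_{k_j})^{N/\kappa}V_j .$$

The product of these factors is at most $(D\varrho)^{-N}=(\bar H/a)^N$, which proves (A8). ∎

Suppose that $t_\infty<\infty$. The closed loop is linear with bounded coefficients, so one $\bar Z$ serves all $t<t_\infty$. Lemma 2 with $a=\mu(t_\infty)$ then bounds the number of updates, a contradiction. Hence $t_\infty=\infty$.

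*Step 3. Passing between error models.* Define

$$S=\max\Big\{1,\ \sup_{t_0\le s\le t}|\varepsilon(s)|/b(s)^\alpha\Big\}.$$

It is finite, because $b(s)\ge\mu(t)>0$.

**Lemma 3.** *Let $s\in[t_0,t]$ and $\mu(s)\le\bar b\le1$. Let $\sigma$ be a candidate of size at most $k\le\bar k$, with $J_s(\sigma)\le\bar k\bar b$. Suppose that $k_i\le k$ and $\hat\delta_i+\mu(s)\le\bar b$ whenever $t_i<s$. Then the signal $\eta$ of $\sigma$ satisfies*

$$|\eta(s)|\le\Gamma_k\max_{i:\,t_i<s}e^{-\lambda_0(s-t_i)}E_i+cS^\kappa\bar b^{\,\alpha+\kappa}, \tag{A9}$$

*where an empty maximum is zero.*

*Proof.* Put $h_0=\bar b^{\beta}\le1$. If $s-h_0<t_0$, then (A5) gives $|X(s)|\le c(\mu(t_0)+h_0)\le c\bar b^\beta$, and (A9) follows.

Otherwise consider the window $[s-h_0,s)$. On it $\mu\le e^L\mu(s)$, and $|\zeta|\le c\bar b$ by (A6).

Put $a=(\bar b/S)^{1/\alpha}$, and call an index $i$ *low* if $\hat\delta_i+\mu(s)<a$. Since $\hat\delta_i$ is nondecreasing, the intervals with low indices meet the window in a single subinterval, possibly empty. On that subinterval

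$$|\varepsilon|\le S(e^La)^\alpha=e^\lambda\bar b .$$

Lemma 2 applies to all other indices whose intervals meet the window, except possibly $i=0$ and the last one. The window is thus divided into $m\le c\log(2S/\bar b)$ pieces. One of them, $[s_1,s_1+h)$, has length $h\ge h_0/m$.

On this piece $\varepsilon=f+g$ with $|g|\le c\bar b$. For the low piece take $f=0$. For a piece of $I_i$, use (2.4) and take

$$f(\tau)=C_{e,i}\,e^{A_{e,i}(\tau-s_1)}\eta_i(s_1).$$

The matrix exponential is a contraction. Hence, by (A7) and $s_1\ge s-1$,

$$\Big|\sum_{j=0}^qP_jf^{(j)}\Big|\le(q+1)k^{q+2}|\eta_i(s_1)|\le\Gamma_ke^{-\lambda_0(s-t_i)}E_i+c\bar b .$$

Now average the identity (2.5) for $\sigma$ over the piece. The terms containing $g$ and $\zeta$ contribute at most $c\bar bh^{-q}\le cm^q\bar b^\beta$, because $1-q\beta=\beta$. The average of $\eta$ differs from $\eta(s)$ by at most $ch_0=c\bar b^\beta$. Finally, $m^q\le c(S/\bar b)^\kappa$ and $\beta-\kappa=\alpha+\kappa$. ∎

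*Step 4. Bounding $S$.* By (A5), $E_0\le cb_0$. For $j\ge1$, Lemma 3 with $\sigma=\sigma_j$, $k=k_j$, $s=t_j$ and $\bar b=b_j$ gives

$$E_j\le\Gamma_{k_j}\max_{i<j}e^{-\lambda_0(t_j-t_i)}E_i+cS^\kappa b_j^{\alpha+\kappa}.$$

Since $\Gamma_k\ge1$, induction yields

$$E_j\le cS^\kappa\sum_{i=0}^j\Big(\prod_{m=i+1}^j\Gamma_{k_m}\Big)e^{-\lambda_0(t_j-t_i)}b_i^{\alpha+\kappa}. \tag{A10}$$

Consider the $i$-th term, and put $a=\hat\delta_i+\mu(t_j)\le b_j$. Lemma 2 applies to the indices $i+1,\dots,j-1$. So the product is at most $c\,2^{i-j}a^{-\kappa}$.

Also $b_i\le e^{L(t_j-t_i)}a$ and $\lambda_0=(\alpha+\kappa)L$, so the remaining factor is at most $a^{\alpha+\kappa}$. The term is therefore at most $c\,2^{i-j}b_j^\alpha$, and

$$E_j\le cS^\kappa b_j^\alpha. \tag{A11}$$

For $t_i\le s$ one has $e^{-L(s-t_i)}b_i\le b(s)$. Since $\lambda_0>\alpha L$, it follows that $e^{-\lambda_0(s-t_i)}E_i\le cS^\kappa b(s)^\alpha$.

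By (A7), $|\varepsilon(s)|\le cS^\kappa b(s)^\alpha$ on $[t_0,t]$. Hence $S\le cS^\kappa$, and so $S\le c$ because $\kappa<1$.

Apply Lemma 3 once more, with $\sigma=\sigma^*$, $k=\bar k$ and $\bar b=b(s)+\delta$. In the original units the result is

$$|e_{ref}(s)|+|\varepsilon(s)|\le c\bar Z^{1-\alpha}(b(s)+\delta)^\alpha\le c\bar Z^{1-\alpha}\left(\delta_*+Me^{-Ls}\right)^\alpha,\qquad t_0\le s\le t. \tag{A12}$$

*Step 5. The assertions of the theorem.* Take $\bar Z=(D+1)Z(t)+\delta$. By (A4), (A5) and (A12),

$$\bar Z\le c\,(M+\bar Z^{1-\alpha}M^\alpha).$$

Hence $\bar Z\le cM$ for all $t$. With (A1) and (A4), this proves clause 1. Clause 2 follows from (A5), (A12) and $\alpha L=\lambda$. From now on one value $\bar Z=cM$ serves all $t$.

If some $\hat\delta_i$ is positive, Lemma 2 with $a=\hat\delta_i/\bar Z$ bounds the number of later updates. If all $\hat\delta_j$ vanish, then $J_{t_1}(\sigma_0)>0$, and $J_{t_j}(\sigma_j)=0<J_{t_{j+1}}(\sigma_j)$ for $j\ge1$. So the subspaces $\{w:\|w\|_{t_j}=0\}$, $j\ge1$, are proper and strictly decreasing. In both cases there are finitely many updates.

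If $\delta_*=0$, all $\hat\delta_j$ vanish, and each of these subspaces contains the $n_y$ independent rows of $[I,-\vartheta^*]$. There are then at most $N-n_y=\nu(n_u+n_y)$ updates.

The first part of clause 3 follows from (A7) on the last interval. For the second part, note that $b_j\ge2a\bar Z$ implies $\hat\delta_j\ge a\bar Z$ or $\mu(t_j)\ge a\bar Z$. With at most three exceptions, Lemma 2 then applies to $j$ or to $j-1$. So at most $c+2\log_2(1/a)$ indices satisfy $b_j\ge2a\bar Z$.

Summation over dyadic values of $a$ gives $\sum_j(b_j/\bar Z)^\alpha\le c$. By (A11), $\sum_jE_j\le cM$. Integrating (A5) and (A7) completes clause 3.

For clause 4, note that $(x^*,u^*)$ is the run of (2.6) started from $\sigma^*$, which makes no updates. So clauses 1 and 2 hold for it. Apply (A2) to the difference of the two runs. For $t\ge1$,

$$|x(t)-x^*(t)|\le cM\left(h+h^{-q'}e^{-\gamma_1t}\right).$$

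Choose $h=e^{-\gamma t}$ with $\gamma=\gamma_1/(q'+1)$. For $t<1$ use clause 1.

After the last update, $J_t(\sigma_j)<\mu(t)\to0$. Since $J_t$ is nondecreasing, $J_t(\sigma_j)\equiv0$, and the entries of $\zeta_j$ lie in $\mathcal E$. By (2.4), the tracking errors of both runs are eventually decaying exponential polynomials. Then (A3), applied to the difference of the runs, shows that $u-u^*$ decays exponentially.

For clause 5, let $t\in I_j$ with $t\ge t_e$, and let $w$ be a row of $\vartheta_j-\vartheta^*$. For some $\pi\in\mathcal E$,

$$\sup_{[0,t]}|wz-\pi|\le J_t(\sigma_j)+J_t(\sigma^*)\le c\left(\delta_*+Me^{-Lt}\right).$$

By Definition 1, $\alpha_e|w|^2\le(t_e-t_r)\sup_{[0,t]}|wz-\pi|^2$, which gives the estimate. If $\delta_*=0$, letting $t\to\infty$ shows that the last predictor is $\vartheta^*$. If also $t_e\le t_1<\infty$, then $J_{t_1}(\sigma_1)=0$ forces $\vartheta_1=\vartheta^*$, and no further update occurs. ∎

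**Proof of Corollary.** The signals multiplied by $e^{\gamma_0t}$ satisfy (2.1) with the shifted matrices. Fix $t$, and hold the weighted $r,d,v$ constant after $t$. By causality, this changes nothing on $[0,t]$. Apply clauses 1 and 2 of Theorem 1, and divide by $e^{\gamma_0t}$. ∎

**Proof of Proposition 1.** Replace the plant by its observable part, whose dimension is at most $\nu n_y$. This keeps $W$ and adds no uncontrollable eigenvalues.

An observable pair with observability index at most $\nu$ admits an output injection that makes the state matrix nilpotent of index at most $\nu$ (the deadbeat observer, see [21]). Apply this to $(A+lI,C)$. It gives $L_o$ such that $U=A-L_oC+lI$ satisfies $U^\nu=0$. Set

$$\Pi z=\sum_{i=1}^\nu U^{i-1}[B,\ L_o]\,z_i,\qquad\vartheta^*=C\Pi .$$

The filter equations give $\Pi\dot z=(A-L_oC)\Pi z+Bu+L_oy$. Hence $\tilde x=x-\Pi z$ satisfies

$$\dot{\tilde x}=(U-lI)\tilde x+d-L_ov,\qquad\tilde x(0)=x(0),\qquad\zeta^*=C\tilde x+v. \tag{A13}$$

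This gives the decomposition of Definition 3 for all large $k^*$. It remains to extend $\vartheta^*$ to a candidate, which is done by the geometric method of [22].

The vector $\mathbf x=\operatorname{col}(\Pi z,x_{ref})$ obeys

$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu+\mathbf B_rr+\mathbf L\zeta^*,\qquad\varepsilon=\mathbf C\mathbf x+\zeta^*, \tag{A14}$$

where $\mathbf A=\operatorname{diag}(A,A_{ref})$, $\mathbf B=\operatorname{col}(B,0)$, $\mathbf B_r=\operatorname{col}(0,B_{ref})$, $\mathbf L=\operatorname{col}(L_o,0)$ and $\mathbf C=[C,-C_{ref}]$.

Let $\mathcal W_0$ be the row space of $\mathbf C$, and let

$$\mathcal W_{i+1}=\mathcal W_i+\{w\mathbf A:\ w\in\mathcal W_i,\ w\mathbf B=0\}.$$

Since $q\ge\dim\mathbf x$, the sequence is constant from $\mathcal W=\mathcal W_q$ on. If $w\mathbf B=0$, then

$$w\mathbf A\mathbf x=p(w\mathbf x)-w\mathbf L\zeta^*-w\mathbf B_rr. \tag{A15}$$

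First consider the system (A14) with $r=0$ and $\zeta^*=0$, for any initial state and input. By induction from (A15), each $w\in\mathcal W$ satisfies $w\mathbf x=P_w(p)\,\mathbf C\mathbf x$ for some polynomial row $P_w$.

Write $W_u=R+W_1(s)$, with $R$ constant and $W_1$ strictly proper. Assumption 2(ii) reads

$$\mathbf C(sI-\mathbf A)^{-1}\left(\mathbf BR+\mathbf B_r+\mathbf BW_1(s)\right)=0 .$$

So from each column of $\mathbf BR+\mathbf B_r$, taken as the initial state, a smooth input keeps $\mathbf C\mathbf x\equiv0$. Therefore $w(\mathbf BR+\mathbf B_r)=0$ for all $w\in\mathcal W$.

In particular, the last term of (A15) vanishes when $w\in\mathcal W$ and $w\mathbf B=0$. The same induction now holds for arbitrary signals. It gives (2.5) for $\eta=T_0\mathbf x$, where the rows of $T_0$ form a basis of $\mathcal W$.

Put $B_0=T_0\mathbf B$, and let $B_0^+$ be its pseudoinverse. The rows of $(I-B_0B_0^+)T_0$ lie in $\mathcal W$ and annihilate $\mathbf B$. Hence, with $F_0=-B_0^+T_0\mathbf A$, there is a matrix $A_0$ such that

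$$T_0(\mathbf A+\mathbf BF_0)=(I-B_0B_0^+)T_0\mathbf A=A_0T_0 .$$

Let $s_0$ be an uncontrollable eigenvalue of $(A_0,B_0)$. Then a nonzero $w$ in the complexification of $\mathcal W$ satisfies $w\mathbf B=0$ and $w\mathbf A=s_0w$. Thus $s_0$ is an eigenvalue of $A_{ref}$ or an uncontrollable eigenvalue of $(A,B)$.

For a square plant, no such $w$ exists. Indeed, $P_w(s)W(s)=w(sI-\mathbf A)^{-1}\mathbf B=0$, and $W$ is nonsingular by Assumption 1. So $P_w=0$, and hence $w=0$.

By Assumption 2(iii), some $F_1$ therefore places the spectrum of $A_e=A_0+B_0F_1$ in $\operatorname{Re}s<-\lambda_0$. With $\theta^{*T}\omega=(F_0+F_1T_0)\mathbf x+Rr$,

$$\dot\eta=A_e\eta+B_0(u-\theta^{*T}\omega)+T_0\mathbf L\zeta^* .$$

Moreover $\mathbf C=C_eT_0$ for some $C_e$, because $\mathcal W_0\subset\mathcal W$. A change of basis obtained from the Lyapunov equation for $A_e+\lambda_0I$ gives the inequality in (2.4). ∎

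**Proof of Theorem 2.** In clauses 1 and 2, assume that the controller has the stated estimate. Let $r$ be the unit step at time $\tau$, and let $0<h\le1$. The estimate for $r\equiv0$ and causality give $y_0=0$ on $[0,\tau]$ in the noise-free loop. The function

$$g_1=(p+1)^{\rho-1}y_{ref}=1-e^{-(t-\tau)}$$

lies in $[0,h]$ on $[\tau,\tau+h]$, and $g_1(\tau+h)\ge h/2$. The noises built below are held constant after $\tau+h$.

1) Run the noise-free loop with $b=1$, and put $g=(p+1)^{\rho-1}(y_0-y_{ref})$. For large $\tau$, $|g|\le h/2$ on $[\tau,\tau+h]$. There $|g+g_1|\le2h$, and so $|y_0|\le2h^\rho$.

With the same input, the plant $b=-1$ has output $-y_0$. The noise $v=2y_0$ makes its measurement identical to that of the first run. So this is its closed-loop solution, and $\delta\le4h^\rho$.

At time $\tau+h$, its error variable is $-g-2g_1$, of modulus at least $h/2$. Since $1\le M\le5$,

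$$h/2\le5c\left(e^{-\lambda\tau}+(4h^\rho)^\alpha\right).$$

Let $\tau\to\infty$ and then $h\to0$. This is impossible when $\alpha\rho>1$.

2) Run the noise-free loop with $b=1/k$. Take $h=\min\{1,\delta/(2k)\}$, and $\tau$ so large that $c_be^{-\lambda\tau}\le h/4$. Then $|y_0|\le2h$ on $[\tau,\tau+h]$, and

$$h/4\le y_0(\tau+h)\le(h/k)\sup_{[\tau,\tau+h]}|u| .$$

The plant $b=1$ with the noise $v=(1-k)y_0$ produces the same measurement and the same input. Here $|v|\le\delta$, while $\sup|u|\ge k/4$ and $k$ is arbitrary.

3) Take the two plants with $b=\pm1$ and $a+b\hat k(0)=1$. Their ideal gains are $\hat k(0)\mp2$. Put $g^\pm=\hat k^\pm-\hat k(0)$. Monotonicity gives $g^+\le0\le g^-$, so

$$x^\pm(t)=\exp\Big(t-\int_0^t|g^\pm|\,ds\Big),\qquad G:=|g^+|+|g^-|=|\hat k^+-\hat k^-| .$$

Let $\tau$ be the supremum of the times $t$ for which $\int_0^tG\,ds=0$. If $\tau<\infty$, the two runs agree on $[0,\tau]$. The Lipschitz property then gives $G(t)\le ce^{\tau'}\int_\tau^tG\,ds$ on $[\tau,\tau']$. By Gronwall's inequality $G=0$ there, which contradicts the definition of $\tau$. Hence $\tau=\infty$ and $x^\pm(t)=e^t$. ∎
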